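# Probabilistic Rule Selection by Direct Comparison

Claude

*Autonomous unpublished manuscript*

## Abstract

Rules that describe a probability distribution can contradict one another, so realizing them requires a choice of which ones to keep. Yu, Li, and Varshney made this choice through a bi-convex problem and established three properties of its optimal weights. Above a regularization threshold, the weights keep or drop whole rules. Under heavy regularization, they become uniform. When the realization is unpenalized, a consistent selection has the largest possible size. We give a simpler proof of all three properties. It uses one Cauchy–Schwarz bound on the penalty, followed by one comparison with an explicit feasible weight for each property. The argument also gives a convergence rate and a size guarantee for inconsistent selections. It covers the original statements in full, except for the last two properties at the pure group lasso endpoint, where we show that they are false.

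## 1 Introduction

A *probabilistic rule* prescribes how much probability each cluster of a partition should receive. *Realization* looks for a distribution that obeys a collection of such rules, and *selection* decides which rules to obey when they conflict. Music composition is the motivating example [1], and partition-based rules are also the basis of information lattice learning [2].

Yu, Li, and Varshney [1] treat realization and selection together. They put a weight on every component of every rule and regularize the weights by a group elastic net, which combines ideas from the group lasso [3] and the elastic net [4]. The weights lie in a probability simplex, where the $\ell_1$-norm is constant and the squared $\ell_2$-norm is at least the reciprocal of the support size [5, 6]. Without the group lasso term, the weight problem is a quadratically regularized linear program, whose convergence under heavy regularization is quantified in [7].

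This paper concerns the two theorems of [1]. The only earlier proofs we know are in the supplement of that paper, and they have three parts. First, group selectivity comes from a lemma that computes partial derivatives and moves mass out of the largest coordinate of a group. Second, the limiting weight comes from passing to a limit problem, reducing to weights that are constant on groups, and solving for the group masses. Third, maximality comes from a chain of five optimization problems that ends in a restricted version of the limit problem.

Our contribution is to replace all three parts with bounds on the optimal *value*. A single lower bound serves throughout, and each property follows by testing one explicit weight against it. No gradient is computed, no auxiliary problem is solved, and no limit is exchanged with a minimization. The complete proof is in the supplementary material below and uses no outside result except the Cauchy–Schwarz inequality.

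## 2 The Formalism: Rule, Weight, and Selection

**Rule System** We use the setting of [1]. Let $\Delta^d$ denote the probability simplex in $\mathbb{R}^d$. A *rule* of size $m_r$ on $n$ inputs is a pair $(A^{(r)}, b^{(r)})$, where $A^{(r)} \in \{0,1\}^{m_r \times n}$ has exactly one 1 in each column and $b^{(r)} \in \Delta^{m_r}$. Stacking $K$ rules gives a matrix $A$ and a vector $b$ with $m = \sum_r m_r$ rows. The *group* $g_r$ is the set of rows belonging to rule $r$.

The errors of a distribution $p \in \Delta^n$ are

$$e_i(p) = (Ap-b)_i^2 \in [0,1], \qquad i = 1,\ldots,m. \tag{1}$$

The upper bound holds because $(Ap)_i$ and $b_i$ are both probabilities. A set $C \subseteq \{1,\ldots,K\}$ is *consistent* if some $p \in \Delta^n$ satisfies $A^{(r)}p = b^{(r)}$ for every $r \in C$. We write $\mathcal{C}$ for the family of consistent sets and put $m_C = \sum_{r \in C} m_r$.

**Weight and Selection** A weight $w \in \Delta^m$ is *group selective* if each block $w_{g_r}$ is either zero or positive in every entry. The set $\mathrm{supp}_{\mathrm g}(w)$ is defined for such weights and consists of the rules with positive blocks. For nonempty $C$, let $u_C$ be the weight equal to $1/m_C$ on $\bigcup_{r\in C} g_r$ and zero elsewhere. Taking all rules gives the uniform weight $u = (1/m,\ldots,1/m)$.

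## 3 Unified Argument for Rule Selection

The problem posed in [1] is

$$\begin{aligned} \text{minimize} \quad & e(p)^\top w + \lambda_p P_p(p) + \lambda_w P_w(w) \\ \text{subject to} \quad & p \in \Delta^n,\ w \in \Delta^m, \end{aligned} \tag{2}$$

where $\lambda_p \ge 0$, $\lambda_w > 0$, and

$$P_w(w) = \alpha \sum_{r=1}^K \sqrt{m_r}\,\|w_{g_r}\|_2 + (1-\alpha)\|w\|_2^2, \qquad 0 \le \alpha \le 1. \tag{3}$$

The other penalty is $P_p(p) = \sum_k \|p_{g'_k}\|_1^2$, where the sets $g'_k$ are the classes of identical columns of $A$. Its form matters only for the examples in Sec. 4.

**Model Properties** The theorems are numbered as in [1]. A solution means any global minimizer, and uniqueness is not assumed.

**Theorem 1.** *Let $\lambda_p \ge 0$ and $\alpha \in [0,1]$. For each $\lambda_w > 0$, choose a solution $(p^\star(\lambda_w), w^\star(\lambda_w))$ of problem (2).*

*(1) If $\lambda_w \alpha > 1$, then $w^\star(\lambda_w)$ is group selective.*

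*(2) If $\alpha < 1$, then*

$$\|w^\star(\lambda_w) - u\|_2^2 \le \frac{1}{\lambda_w(1-\alpha)}.$$

*In particular, every group norm $\|w^\star_{g_r}(\lambda_w)\|_2$ tends to $\sqrt{m_r}/m$ as $\lambda_w \to \infty$.*

**Theorem 2.** *Let $\lambda_p = 0$, $\lambda_w > 0$, and $\alpha \in [0,1)$. In every solution $(p^\star, w^\star)$ of problem (2), the weight $w^\star$ has at least $\max_{C \in \mathcal{C}} m_C$ nonzero entries. In particular, if $\mathrm{supp}_{\mathrm g}(w^\star) \in \mathcal{C}$, then*

$$\sum_{r \in \mathrm{supp}_{\mathrm g}(w^\star)} m_r = \max_{C \in \mathcal{C}} m_C.$$

The rate in Thm. 1(2) and the first assertion of Thm. 2 go beyond the statements in [1]. The hypothesis $\alpha < 1$ is absent there, but Sec. 4.1 shows that it is necessary in both places.

**Proof Interpretation** On the simplex, the group lasso sum in (3) is at least 1, and it equals 1 at every $u_C$. Comparing $w^\star$ with $u$ or $u_C$ therefore cancels this term and leaves a bound on $\|w^\star\|_2^2$. This gives Thm. 1(2) and Thm. 2.

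The same lower bound says that the mass of $w^\star$ costs at least $\lambda_w\alpha$ per unit. An empty coordinate inside a nonzero group accepts new mass at a marginal cost of at most 1, because the penalty grows only quadratically there. Such a coordinate cannot stay empty when $\lambda_w\alpha > 1$, which is Thm. 1(1).

## 4 Artificial Rule Sets

Two examples mark the limits of the theorems. Neither is needed for the proofs.

### 4.1 Three Rules: for the Endpoint $\alpha = 1$

Take $n=2$ and three rules with $A^{(r)} = I_2$, and set

$$b^{(1)} = b^{(2)} = (\tfrac12,\tfrac12), \qquad b^{(3)} = (1,0).$$

Here $P_p(p) = p_1^2+p_2^2 \ge 1/2$, with equality only at $\bar p = (\frac12,\frac12)$. For $\alpha=1$, Lemma 1 below gives $P_w(w) \ge 1$. The objective is thus at least $\lambda_p/2+\lambda_w$, and $(\bar p, u_{\{1\}})$ attains this value.

If $\lambda_p>0$, every solution must have $p^\star=\bar p$ and zero weighted error. Both errors of rule 3 equal $1/4$ at $\bar p$, so $w^\star_{g_3}=0$ for every $\lambda_w$. The limit in Thm. 1(2) therefore fails along every solution path.

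If $\lambda_p=0$, the solution $(\bar p,u_{\{1\}})$ selects a consistent set with 2 components, while the consistent set $\{1,2\}$ has 4. So Thm. 2 fails as well. This second failure is the non-uniqueness that Yu, Li, and Varshney themselves describe when they motivate the ridge term [1, Sec. 3].

### 4.2 One Rule: for the Threshold $1/\alpha$

No smaller threshold in Thm. 1(1) works for all instances. Fix $\alpha$ and $\lambda_w$ with $\lambda_w\alpha<1$. Take the single rule $A=I_m$, $b=(1,0,\ldots,0)$, and set $\lambda_p=m$. Comparing a solution $(p^\star,w^\star)$ with $(u,w^\star)$ gives $\|p^\star\|_2^2\le 2/m$. Hence the errors at $p^\star$ satisfy $e_1\to1$ and $\max_{j\ge2}e_j\to0$ as $m\to\infty$.

Suppose $w^\star$ is group selective. Then all its entries are positive, so optimality makes all partial derivatives of the objective in $w$ equal. Equate those at coordinate 1 and at a coordinate $j$ of least weight among $2,\ldots,m$. This gives

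$$e_1 \le e_j+\lambda_w\left(\alpha\sqrt m\,\frac{w_j^\star}{\|w^\star\|_2}+2(1-\alpha)w_j^\star\right) \le e_j+\lambda_w\left(\alpha\sqrt{\frac{m}{m-1}}+\frac{2(1-\alpha)}{m-1}\right).$$

The left side tends to 1 and the right side to $\lambda_w\alpha<1$. So for large $m$, no solution is group selective.

## 5 Discussion

**Relation to Earlier Arguments** The bound (1) and the value of the penalty at $u_C$ both appear in the supplement of [1], as does the idea of moving mass into an empty coordinate. We draw that mass proportionally from the whole vector. This is a step toward a vertex of the simplex, as in the Frank–Wolfe method [8], and it lets one lower bound serve all three properties. Testing a penalized minimizer against a fixed competitor is a standard device, familiar from the basic inequality for the lasso [9]. The second inequality of Lemma 1 is the sparsity bound used in [5, 6]. For $\alpha=0$, a faster rate than ours follows from [7, Prop. 2.7].

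**Generality of the Argument** The proof of Thm. 1 uses only that the errors lie in $[0,1]$ and that $w$ is optimal for the current $p$. It therefore applies to any loss with values in $[0,1]$, and after every exact weight update of an alternating solver. Only Thm. 2 needs joint optimality in $(p,w)$.

# Supplementary Material

## 1 Proofs of Main Theorems

Write the objective of problem (2) as $f_p(w)+\lambda_pP_p(p)$, where

$$f_p(w)=e(p)^\top w+\lambda_wP_w(w)$$

is defined for all $w\in\mathbb{R}^m$. Both theorems use the following bound.

**Lemma 1.** *If $w\in\Delta^m$ has $s$ nonzero entries, then*

$$P_w(w)\ \ge\ \alpha+(1-\alpha)\|w\|_2^2\ \ge\ \alpha+\frac{1-\alpha}{s},$$

*with equality throughout when $w=u_C$.*

*Proof of Lemma 1.* By Cauchy–Schwarz, $\sqrt d\,\|v\|_2\ge\|v\|_1$ for $v\in\mathbb{R}^d$, with equality for constant $v$. Applied to each block, this gives $\sum_r\sqrt{m_r}\|w_{g_r}\|_2\ge1$. Applied to the nonzero entries, it gives $\|w\|_2^2\ge1/s$. $\square$

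*Proof of Theorem 1.* Let $(p,w)$ be a solution, so that $w$ minimizes $f=f_p$ over $\Delta^m$.

For part (1), suppose $w_i=0$ for some $i\in g_r$ with $w_{g_r}\ne0$. Let $\delta_i$ be the $i$th unit vector and let $t>0$. Adding $t\delta_i$ to $w$ raises $\|w\|_2^2$ by $t^2$, and raises $\|w_{g_r}\|_2$ by at most $t^2/(2\|w_{g_r}\|_2)$. On nonnegative vectors, each term of $f$ is nonnegative and homogeneous of degree one or two. Since $(w+t\delta_i)/(1+t)\in\Delta^m$,

$$f(w)\ \le\ f\!\left(\frac{w+t\delta_i}{1+t}\right)\ \le\ \frac{f(w+t\delta_i)}{1+t}\ =\ \frac{f(w)+t\,e_i(p)+O(t^2)}{1+t}.$$

Rearranging and letting $t\to0$ gives $f(w)\le e_i(p)\le1$. But Lemma 1 gives $f(w)\ge\lambda_w\alpha>1$, a contradiction.

For part (2), compare $w$ with $u$. By Lemma 1 and the bound $e(p)^\top u\le1$,

$$\lambda_w\left(\alpha+(1-\alpha)\|w\|_2^2\right)\ \le\ f(w)\ \le\ f(u)\ \le\ 1+\lambda_w\left(\alpha+\frac{1-\alpha}{m}\right).$$

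Hence $\|w-u\|_2^2=\|w\|_2^2-1/m\le1/(\lambda_w(1-\alpha))$. The limit follows because $\|u_{g_r}\|_2=\sqrt{m_r}/m$. $\square$

*Proof of Theorem 2.* Let $w^\star$ have $s$ nonzero entries. Take a nonempty $C\in\mathcal{C}$ and a distribution $p$ satisfying its rules, so that $e(p)^\top u_C=0$. Since $\lambda_p=0$, optimality and Lemma 1 give

$$\lambda_w\left(\alpha+\frac{1-\alpha}{s}\right)\ \le\ f_{p^\star}(w^\star)\ \le\ f_p(u_C)\ =\ \lambda_w\left(\alpha+\frac{1-\alpha}{m_C}\right).$$

As $\lambda_w(1-\alpha)>0$, this means $s\ge m_C$. If $S=\mathrm{supp}_{\mathrm g}(w^\star)$ belongs to $\mathcal{C}$, then $s=m_S$, so $S$ attains the maximum. $\square$
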